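# A short proof of asymptotic normality for kernel regression after sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient dimension reduction replaces many predictors by $d$ estimated linear combinations, on which a kernel regression can then be run. A theorem of Forzani, Rodriguez and Sued states that, if the reduction is estimated at rate $\sqrt n$, the regression estimator has the same limit law as if the reduction were known. We give a short, self-contained proof that counts the observations able to cross the boundary of a ball, and needs no expansion of the kernel. For $d\neq2$ it yields the full theorem, under weaker assumptions. For $d=2$ it requires the bandwidth to satisfy $nh_n^2/\log n\to\infty$, and we show that the original statement is false whenever this condition fails.

## 1 Introduction

Kernel estimators of $\mathbb E(Y\mid X)$ converge slowly when $X\in\mathbb R^p$ has many coordinates. If the conditional mean depends on $X$ only through $\beta_0X\in\mathbb R^d$, smoothing on $\beta_0X$ improves the rate from $\sqrt{nh_n^p}$ to $\sqrt{nh_n^d}$. Since $\beta_0$ is usually estimated from the same sample, one needs to know whether this first step changes the limit distribution.

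Several versions of this question have been studied. Härdle and Stoker [5] treated a single index estimated by average derivatives. Cadre and Dong [2] obtained rates for nearest neighbor regression after reduction. Biau and Mas [1] compared kernel sums built on true and empirical principal components. Mammen, Rothe and Schienle [6] expanded local linear estimators with general estimated covariates, assuming a compactly supported index and subexponential errors.

Theorem 1 of Forzani, Rodriguez and Sued [4] allows any $d$ and any $\sqrt n$-consistent estimator, and asks only for second moments of the predictors. (We always refer to the arXiv version.) Its proof expands the kernel to second order in the matrix $\beta$, and treats separately the mean of the linear term, its variance, and the remainder. The bound obtained for the remainder is $O_P\{(nh_n^{d+4})^{-1/2}\}$. This vanishes only if $nh_n^{d+4}\to\infty$, which for second order kernels contradicts the undersmoothing assumed in the theorem.

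The aim of this paper is to prove that theorem by a simpler argument, for all bandwidths for which it is true. A radial kernel is a mixture of indicators of balls, so it is enough to control the observations that enter or leave a ball when $\beta_0$ is perturbed. One pointwise inequality reduces their expected number, and the bias they cause, to the same scalar integral. Their noise is bounded by a classical maximal inequality, which we also prove.

Two of these ingredients are borrowed. Van der Vaart and Wellner [8, Section 3.3] use mixtures of indicators, together with the mass near a threshold, to handle bounded perturbations of order $n^{-1/2}$. The maximal inequality and its proof go back to Dudley [3]; see also Pollard [7].

Section 2 defines the estimators. Section 3 states the theorem and the counterexample for $d=2$. The proofs are in the Appendix.

## 2 Kernel regression on an estimated linear reduction

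Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Throughout, $\beta_0\in\mathbb R^{d\times p}$ is such that

$$\mathbb E(Y\mid X)=\xi(W),\qquad W=\beta_0X. \tag{1}$$

Fix $x_0\in\mathbb R^p$ and put $w_0=\beta_0x_0$. The target is $\eta(x_0)=\xi(w_0)$. Given an estimator $\widehat\beta_n$, a kernel $K$ and a bandwidth $h_n$, set

$$\widehat\eta(x_0)=\frac{\sum_{i=1}^nY_i\,K\{\widehat\beta_n(x_0-X_i)/h_n\}}{\sum_{i=1}^nK\{\widehat\beta_n(x_0-X_i)/h_n\}},$$

with an arbitrary value if the denominator vanishes. We write $\widehat\xi(w_0)$ for the same ratio computed with $\beta_0$. The estimator $\widehat\beta_n$ may depend on the sample in any way.

## 3 Assumptions and main results

### 3.1 Consistency and asymptotic normality

The conditions on the law of $(X,Y)$ are the following.

- **A.1** $W$ admits a density $f$ with $f(w_0)>0$.
- **A.2** For some $\delta>0$, $\mathbb E(|Y|^{2+\delta}\mid W=\cdot)$ is bounded near $w_0$.
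- **A.3** $\sigma^2(\cdot)=\operatorname{var}(Y\mid W=\cdot)$ is continuous and positive at $w_0$.
- **A.4** For some integer $q\ge2$, both $f$ and $\xi$ are $C^q$ near $w_0$.
- **A.5** $G=(1+Y^2)(1+\|X-x_0\|^2)$ is integrable, and $\mathbb E(G\mid W=\cdot)$ is bounded near $w_0$.

For the kernel we require:

- **K.1** $\int K(u)\,du=1$.
- **K.2** $\int u^\alpha K(u)\,du=0$ whenever $1\le|\alpha|\le q-1$.
- **K.3** $K(u)=\int_{[0,R]}\mathbf 1\{\|u\|\le r\}\,\mu(dr)$ for some $R<\infty$ and some finite signed measure $\mu$.

These conditions follow from those of [4]. There the conditional moments in A.2 and A.5 are continuous at $w_0$, hence locally bounded. The kernel there is $k(\|u\|)$ with $k$ compactly supported and $C^2$, which gives K.3 with $\mu(dr)=-k'(r)\,dr$. Our K.3 also admits the uniform and Epanechnikov kernels, and condition K.4 of [4] is not needed.

As usual, we understand that variables whose conditional expectations are taken are integrable. In particular $\mathbb E\|X\|^2<\infty$. This is implicit in the general form of A.5 in [4], is written out in its Section 3.2, and is used in its proof. The remark closing Section 4.2 shows that it is indispensable.

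**Theorem 1.** *Suppose that (1), A.1–A.5 and K.1–K.3 hold, and that $\sqrt n(\widehat\beta_n-\beta_0)=O_P(1)$. Let $h_n\to0$ and*

$$nh_n^2\to\infty\ \ (d=1),\qquad \frac{nh_n^2}{\log n}\to\infty\ \ (d=2),\qquad nh_n^d\to\infty\ \ (d\ge3). \tag{2}$$

*Then $\widehat\eta(x_0)\to\eta(x_0)$ in probability. If also $nh_n^{d+2q}\to0$, then*

$$\sqrt{nh_n^d}\,\{\widehat\eta(x_0)-\eta(x_0)\}\xrightarrow{D}\mathcal N\left(0,\frac{\sigma^2(w_0)\int K^2(u)\,du}{f(w_0)}\right), \tag{3}$$

*and $\sqrt{nh_n^d}\,\{\widehat\eta(x_0)-\widehat\xi(w_0)\}=o_P(1)$.*

### 3.2 Reductions of dimension two

For $d\ne2$, (2) is exactly the bandwidth condition of [4]. For $d=2$ that paper asks only for $nh_n^2\to\infty$, which allows, for instance, $h_n^2=(\log n)/n$. The logarithm in (2) cannot be removed or weakened.

**Proposition 2.** *Let $d=q=2$ and $p=4$. Suppose that $h_n\to0$, $nh_n^2\to\infty$ and $\liminf nh_n^2/\log n<\infty$. Each of the following occurs for some distribution, kernel and $\sqrt n$-consistent $\widehat\beta_n$ satisfying all the assumptions of [4]:*

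*(a) $K\ge0$, $\widehat\beta_n$ is nonrandom, and (3) fails;*

*(b) $\widehat\eta(x_0)$ is not consistent.*

With slightly more than two conditional moments of $X$, the condition $nh_n^2\to\infty$ does suffice; see the remark in Section 4.1.3.

## 4 Appendix

After a translation we may take $x_0=0$, so that $w_0=0$. Write $h=h_n$, $N=nh^d$, $W_i=\beta_0X_i$ and

$$K_i=K(W_i/h),\qquad \widehat K_i=K(\widehat\beta_nX_i/h),\qquad b(w)=\xi(w)-\xi(0).$$

Let $Z_i=Y_i-\xi(0)=b(W_i)+\varepsilon_i$, where $\mathbb E(\varepsilon_i\mid X_i)=0$ by (1). Since $K$ is even,

$$\widehat\eta(x_0)-\eta(x_0)=\frac{\sum_iZ_i\widehat K_i}{\sum_i\widehat K_i}. \tag{4}$$

Constants $C$ may change from line to line. They do not depend on $n$ or on the radius $s$ below.

### 4.1 Proof of Theorem 1

We use three propositions. The first is the familiar limit theorem for known $\beta_0$.

**Proposition 3.** *Assume A.1–A.4, K.1–K.3, $h\to0$ and $N\to\infty$. Then*

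$$\frac1N\sum_iK_i\xrightarrow{P}f(0),\qquad \sum_iZ_iK_i=\sqrt N\,S_n+O(Nh^q),$$

*where $S_n\xrightarrow{D}\mathcal N(0,v)$ and $v=\sigma^2(0)f(0)\int K^2$.*

The second is the main estimate. It says that few observations can cross a sphere of radius $s=O(h)$.

**Proposition 4.** *Fix $M>0$ and let*

$$J_i(s)=\mathbf 1\Big\{\big|\|W_i\|-s\big|\le M\|X_i\|/\sqrt n\Big\}.$$

*Under the hypotheses of the first part of Theorem 1, uniformly in $0\le s\le Rh$,*

$$n\,\mathbb E\{(1+Y_1^2)J_1(s)\}=o(N),\qquad n\,\mathbb E\{|b(W_1)|J_1(s)\}=o(\sqrt N).$$

The third is the analogue for half-spaces of Kolmogorov's maximal inequality.

**Proposition 5.** *Let $e_1,\dots,e_n$ be independent, centered and square integrable. For fixed $z_1,\dots,z_n\in\mathbb R^m$ and $c\in\mathbb R$,*

$$\mathbb E\sup_{\theta\in\mathbb R^m}\Big|\sum_ie_i\mathbf 1\{\langle\theta,z_i\rangle\le c\}\Big|\le C_m\Big(\sum_i\mathbb Ee_i^2\Big)^{1/2},$$

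*where $C_m$ depends only on $m$.*

#### 4.1.1 Deduction of the theorem

Fix $M$ and let $\Omega_n=\{\|\widehat\beta_n-\beta_0\|\le M/\sqrt n\}$, in operator norm. Put

$$\Delta_i(s)=\mathbf 1_{\Omega_n}\Big(\mathbf 1\{\|\widehat\beta_nX_i\|\le s\}-\mathbf 1\{\|W_i\|\le s\}\Big).$$

If $\Delta_i(s)\neq0$, then $s$ lies between the two norms, and these differ by at most $M\|X_i\|/\sqrt n$. Hence $|\Delta_i(s)|\le J_i(s)$, and Proposition 4 gives

$$\mathbb E\Big|\sum_i\Delta_i(s)\Big|=o(N),\qquad \mathbb E\Big|\sum_ib(W_i)\Delta_i(s)\Big|=o(\sqrt N). \tag{5}$$

For the noise, the identity $\Delta_i(s)=J_i(s)\Delta_i(s)$ gives

$$\Big|\sum_i\varepsilon_i\Delta_i(s)\Big|\le2\sup_\beta\Big|\sum_i\varepsilon_iJ_i(s)\mathbf 1\{\|\beta X_i\|^2\le s^2\}\Big|.$$

Here $\|\beta X_i\|^2=\langle\beta^T\beta,X_iX_i^T\rangle$ is an inner product in $\mathbb R^{p^2}$. Given $X_1,\dots,X_n$, the variables $\varepsilon_iJ_i(s)$ are independent and centered, with variances at most $\mathbb E(Y_i^2\mid X_i)J_i(s)$. Applying Proposition 5 conditionally, then Jensen's inequality and Proposition 4, we get

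$$\mathbb E\Big|\sum_i\varepsilon_i\Delta_i(s)\Big|\le C\big[n\,\mathbb E\{Y_1^2J_1(s)\}\big]^{1/2}=o(\sqrt N). \tag{6}$$

By K.3, $\mathbf 1_{\Omega_n}(\widehat K_i-K_i)=\int\Delta_i(rh)\,\mu(dr)$. The bounds (5) and (6) are uniform in $0\le s\le Rh$, so they can be integrated against $|\mu|$. Moreover, $\limsup_n\mathbb P(\Omega_n^c)\to0$ as $M\to\infty$. Markov's inequality therefore yields

$$\sum_i(\widehat K_i-K_i)=o_P(N),\qquad \sum_iZ_i(\widehat K_i-K_i)=o_P(\sqrt N).$$

Substituting these and Proposition 3 in (4),

$$\widehat\eta(x_0)-\eta(x_0)=\frac{N^{-1/2}\{S_n+o_P(1)\}+O(h^q)}{f(0)+o_P(1)}.$$

This proves consistency. If $Nh^{2q}\to0$, it gives $\sqrt N\{\widehat\eta(x_0)-\eta(x_0)\}=S_n/f(0)+o_P(1)$, and (3) follows. The same expansion holds for $\widehat\xi(w_0)$, which proves the last assertion. ∎

#### 4.1.2 Proof of Proposition 3

The kernel is bounded and compactly supported, and $\mathbb E(Z_1^2\mid W_1=w)=\sigma^2(w)+b(w)^2$. Conditioning on $W_1$ and substituting $w=hu$ gives

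$$h^{-d}\mathbb EK_1\to f(0),\qquad \mathbb EK_1^2=O(h^d),\qquad h^{-d}\mathbb E(Z_1K_1)^2\to v,\qquad \mathbb E|Z_1K_1|^{2+\delta}=O(h^d).$$

The first two relations and Chebyshev's inequality prove the first claim.

The function $bf$ is $C^q$ near $0$ and vanishes at $0$. By Taylor's formula and K.2,

$$\mathbb E(Z_1K_1)=h^d\int(bf)(hu)K(u)\,du=O(h^{d+q}).$$

Thus $S_n=N^{-1/2}\sum_i\{Z_iK_i-\mathbb E(Z_iK_i)\}$ has variance tending to $v>0$. The absolute moments of order $2+\delta$ of its summands add up to $O(N^{-\delta/2})$, so Lyapunov's theorem applies. ∎

#### 4.1.3 Proof of Proposition 4

We drop the index $1$. By the definition of $J$,

$$J(s)\le\frac{1+M^2\|X\|^2}{1+n(\|W\|-s)^2}. \tag{7}$$

Choose $\rho>0$ such that $f(w)\,\mathbb E(G\mid W=w)\le C$ and $|b(w)|\le C\|w\|$ for $\|w\|\le\rho$. Take $n$ so large that $Rh\le\rho/2$.

On $\{\|W\|>\rho\}$, (7) gives $nJ(s)\le C(1+\|X\|^2)$. Also $|b(W)|\le C\,\mathbb E(1+Y^2\mid X)$ by (1). This event therefore contributes at most $C\,\mathbb EG$ to either quantity in the proposition. On $\{\|W\|\le\rho\}$ we use (7), condition on $W$ and pass to polar coordinates. Altogether,

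$$n\,\mathbb E\{(1+Y^2)J(s)\}\le C(1+I_d),\qquad n\,\mathbb E\{|b(W)|J(s)\}\le C(1+I_{d+1}),$$

where

$$I_j=\int_0^\rho\frac{n\,t^{j-1}}{1+n(t-s)^2}\,dt.$$

We have $I_1\le\pi\sqrt n$. For $j\ge2$, use $t^{j-1}\le C(h^{j-1}+|t-s|^{j-1})$. The first summand contributes $Ch^{j-1}I_1$. The second contributes at most $C\log(1+n\rho^2)$ if $j=2$, and at most $C\rho^{j-2}$ if $j\ge3$. So, with $\ell_2=\log n$ and $\ell_j=1$ for $j\neq2$,

$$1+I_j\le C(\sqrt n\,h^{j-1}+\ell_j).$$

Consequently,

$$\frac{1+I_d}{N}\le C\Big(\frac1{\sqrt{nh^2}}+\frac{\ell_d}N\Big),\qquad \frac{1+I_{d+1}}{\sqrt N}\le C\Big(h^{d/2}+\frac{\ell_{d+1}}{\sqrt N}\Big).$$

Both bounds tend to zero. Indeed, (2) implies $nh^2\to\infty$ and $N/\ell_d\to\infty$ for every $d$, and for $d=1$ it gives $N\ge\sqrt n$ eventually. ∎

*Remark.* Let $d=2$, and suppose that $\mathbb E\{(1+Y^2)\|X\|^{2+\gamma}\mid W=\cdot\}$ is bounded near $0$ for some $\gamma>0$. On $\{\|W\|\le\rho\}$ we may then use (7) with the powers $(M\|X\|)^{2+\gamma}$ and $(\sqrt n\,|\|W\|-s|)^{2+\gamma}$ in place of the squares. The integral replacing $I_2$ is $O(\sqrt n\,h+1)$, so Theorem 1 holds with $nh^2\to\infty$ in place of (2).

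#### 4.1.4 Proof of Proposition 5

We use two textbook facts. First, $l$ half-spaces of $\mathbb R^m$ determine at most $(l+1)^m$ membership patterns. Second, if $\zeta$ is a vector of independent fair signs and $U\subset\mathbb R^n$ is finite, then

$$\mathbb E\max_{u\in U}|\langle\zeta,u\rangle|\le\sqrt{2\log(2|U|)}\,\max_{u\in U}\|u\|. \tag{8}$$

By Jensen's inequality, replacing $e_i$ by $e_i-e_i'$, with $(e_i')$ an independent copy, can only increase the expected supremum. Given $a_i=|e_i-e_i'|$, these differences are distributed as $\zeta_ia_i$, and $\mathbb E\|a\|\le(2\sum_i\mathbb Ee_i^2)^{1/2}$. By homogeneity, it suffices to show that $\mathbb E\max_{t\in T}|\langle\zeta,t\rangle|\le C_m$ when $\|a\|=1$, where

$$T=\big\{(a_i\mathbf 1\{\langle\theta,z_i\rangle\le c\})_{i\le n}:\theta\in\mathbb R^m\big\}.$$

For $j\ge0$, let $T_j$ be a maximal subset of $T$ with mutual distances greater than $2^{-j}$, and let $\nu_j=|T_j|$. Draw $l=\lceil2\cdot4^j\log\nu_j\rceil$ indices independently, choosing $i$ with probability $a_i^2$. Two distinct points of $T_j$ agree at all these indices with probability at most $(1-4^{-j})^l\le\nu_j^{-2}$. Some draw therefore distinguishes all the points of $T_j$, and so $\nu_j\le(2\cdot4^j\log\nu_j+2)^m$. Since $\log\nu\le2m\,\nu^{1/(2m)}$, it follows that $\nu_j\le(6m4^j)^{2m}$.

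Put $T_{-1}=\{0\}$, and link each point of $T_j$ to a point of $T_{j-1}$ at distance at most $2^{1-j}$. As $T$ is finite, $T_j=T$ for large $j$, so every $t\in T$ is a sum of links, one from each level. Applying (8) at each level,

$$\mathbb E\max_{t\in T}|\langle\zeta,t\rangle|\le\sum_{j\ge0}2^{1-j}\sqrt{2\log(2\nu_j)}\le C_m.\qquad∎$$

This completes the proof of Theorem 1.

### 4.2 Proof of Proposition 2

Choose $L$ such that $N\le L\log n$ for infinitely many $n$, and let $M$ be a constant specified below. Among these $n$, pick $n_1<n_2<\cdots$ so sparse that $t_0=1$ and $t_j=M/\sqrt{n_j}$ satisfy $t_{j-1}/t_j\ge n_j^{1/4}\ge2$.

Let $W$ be uniform on the unit disc. Given $W$ with $t_j<\|W\|\le t_{j-1}$, let $V$ equal $W/t_j$ or $-W/t_j$, each with probability $t_j^2/(2\|W\|^2)$, and let $V=0$ otherwise. Take $X=(W,V)$, an independent $Y\sim\mathcal N(0,1)$, and

$$x_0=0,\qquad\beta_0=(\mathrm{Id},\,0),\qquad\widehat\beta_n=(\mathrm{Id},\,-Mn^{-1/2}\,\mathrm{Id}).$$

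The density of $W$ is constant near $0$, and

$$\mathbb E(X\mid W=w)=(w,0),\qquad \mathbb E(\|X\|^2\mid W=w)=\|w\|^2+1.$$

Hence all the distributional assumptions of [4] hold, with $\eta(x_0)=0$.

From now on $n=n_j$. The $H$ observations with $V_i=W_i/t_j$ satisfy $\widehat\beta_nX_i=0$. The variable $H$ is binomial with mean

$$n\int_{t_j}^{t_{j-1}}\frac{t_j^2}{2r^2}\,2r\,dr=M^2\log\frac{t_{j-1}}{t_j}\ge\frac{M^2N}{4L}.$$

Thus $H\ge M^2N/(8L)$ with probability tending to one.

**Proof of (a).** Take $K(u)=(4/\pi)(1-\|u\|^2)_+^3$, the example given in [4], and $M^2=8L$. Given the predictors, $\sqrt N\,\widehat\eta(x_0)$ is centered normal. Since $0\le K\le K(0)$, with probability tending to one its conditional variance satisfies

$$\frac{N\sum_i\widehat K_i^2}{(\sum_i\widehat K_i)^2}\le\frac{NK(0)}{\sum_i\widehat K_i}\le\frac NH\le1.$$

The variance in (3) is $\pi\int K^2=16/7$, so (3) fails.

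**Proof of (b).** Take $K(u)=(4/\pi)(10\|u\|^2-1)(1-\|u\|^2)_+^3$. It satisfies the kernel conditions of [4] and has $K(0)<0$. For $0\le\tau\le t_j$, let $D(\tau)$ and $Q(\tau)$ be the sum and the sum of squares of the weights $K\{(W_i-\tau V_i)/h\}$. The following hold with probability tending to one.

- $D(0)>0$, by Proposition 3.
- $D(t_j)<0$, if $M$ is large enough in terms of $L$ and $K$. Indeed, all observations other than the $H$ above satisfy $\|W_i-t_jV_i\|\ge\|W_i\|/2$. At most $5N$ observations have $\|W_i\|\le2h$, so $D(t_j)\le K(0)H+5N\sup|K|$.
- $\inf_\tau Q(\tau)>0$. Indeed, $4t_j\le h\le t_{j-1}$ for large $j$, so $\mathbb P(V=0\mid W)\ge3/4$ when $h/2<\|W\|<h$. Some observation in this annulus therefore has $V_i=0$, and its weight is positive and does not depend on $\tau$.

On this event, continuity provides a rational $\tau\in[0,t_j]$ with $0<D(\tau)<\sqrt{Q(\tau)}$. Take the first such $\tau$ in a fixed enumeration, and take $\tau=0$ off this event and for all other $n$. The estimator $(\mathrm{Id},-\tau\,\mathrm{Id})$ is $\sqrt n$-consistent and depends only on the predictors. With it, $\widehat\eta(x_0)$ is conditionally centered normal, with variance $Q(\tau)/D(\tau)^2>1$ on the event above. It is therefore not consistent. ∎

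*Remark.* The integrability of $\|X\|^2$ cannot be dropped either. Let $d=1$ and $X=(W,V)$, with $W$ uniform on $(-1,2)$. If $W<1$, let $V=0$ and $Y\sim\mathcal N(1,1)$. If $W\ge1$, let $Y=0$ and $V=2^lW$ with probability proportional to $2^{-6l/5}$, $l\ge1$. All the other distributional assumptions hold at $x_0=0$, including $\mathbb E(Y^2\|X\|^2)<\infty$.

Take $\widehat\beta_n=(1,-n^{-1/2})$, $h=n^{-1/3}$ and $K(0)>0$. For $n=4^j$, the number of observations with $W_i\ge1$ that are sent to $0$ is of order $n^{2/5}$. The others with $W_i\ge1$ stay at distance at least $1/2$ from $0$. Hence $\eta(x_0)-\widehat\eta(x_0)$ has exact order $n^{2/5}/N=n^{-4/15}$, which exceeds $N^{-1/2}=n^{-1/3}$.
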